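\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\reg}{\textup{Regret}}
\newcommand{\drop}{\textup{drop}}
\newcommand{\ema}[1]{\langle #1\rangle}

\title{Utility Forecasts and Short Proofs of Regret Bounds\\ for Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bounds of Fei, Yang, Chen and Wang (2021) for RSVI2 and RSQ2, two algorithms for reinforcement learning (RL) under the entropic risk measure. The original analysis propagates errors through an exponentially weighted recursion, separately for each sign of the risk parameter. We instead follow one number in $[0,1]$, the agent's forecast of the normalized utility of the whole episode. The bound for RSVI2 then comes from a single telescoping sum, for both signs at once and with a smaller logarithmic factor. The same sum and a norm inequality for moving averages give the stated bound for RSQ2 when the number of episodes is sufficiently large. We also show that this last threshold has to depend on the environment.
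\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), an agent cares about the fluctuations of its total reward $R$ as well as the mean. A standard way to express this is to score a policy $\pi$ by the entropic risk measure
\[
V^{\pi}=\frac1\beta\log\E_\pi[e^{\beta R}],\qquad \beta\neq0 .
\]

Fei, Yang, Chen and Wang \cite{FYCW} gave two algorithms for this objective, RSVI2 and RSQ2. Over $K$ episodes of length $H$, their guarantees read informally
\[
\reg(K)\lesssim\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{\text{poly}(H)\cdot K},
\]
which saves a factor $e^{|\beta|H^2}$ over \cite{Fei20}. The proofs rest on nine lemmas and on a cancellation between exponentially growing weights and an exponentially shrinking bonus. The main recursions are written out only for $\beta>0$.

In this paper, we obtain these bounds by a shorter route. We add the reward already collected to the estimated value of the future, and apply a utility function normalized to $[0,1]$. We call the result the \emph{utility forecast}. In these units the bonus is the range of a random variable times a confidence radius. Hence the forecast of RSVI2 does not rise on average under any policy, and it falls slowly under the greedy policy. These two facts bound the regret.

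Our contributions are as follows.
\begin{enumerate}
\item We prove Theorem 1 of \cite{FYCW}, with $\log^2$ improved to $\log$ under the square root. The proof has no induction for optimism, no error recursion and no cases on the sign of $\beta$. The only result it quotes is Hoeffding's inequality.
\item We prove Theorem 2 of \cite{FYCW} from the same lemma on forecasts.
\item We show by examples that ``$K$ sufficiently large'' in that theorem must depend on the MDP, and that two steps of its original proof fail. Our proof uses neither step.
\end{enumerate}

\section{Related works}

Regret bounds for this problem begin with \cite{Fei20}, and the algorithms and bounds treated here are those of \cite{FYCW}. The closest alternative analysis is by Liang and Luo \cite{LL}. They match the RSVI2 bound with distributional algorithms, using distributional dynamic programming and a Lipschitz property of exponential utility that is related to our reading of the bonus. Sharper guarantees for other algorithms appear in \cite{HL,EV}.

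Several ingredients of our argument are known. Carrying the accumulated reward along with the state is classical \cite{BR}, and it is used in \cite{Bastani,Wang} to design and analyze algorithms on an augmented MDP. Fei and Xu \cite{FX} telescope exponentials of accumulated reward plus true value, and derive logarithmic regret bounds for RSVI2 and RSQ2. Their decomposition is, up to scaling, the case $V=V^*$ of our Equation \eqref{eq:tele}. Risk-neutral forms of that equation are in \cite{Osband,Cai}. The union bound over sets of states is from \cite{Weissman}. For Q-learning, the recursion with factor $1+1/H$ is from \cite{Jin}, and the idea of bounding gaps by estimation errors is from \cite{YYD}. What we add is the observation that the existing updates become sign-free, unit-scale statements about the forecast, together with the short proofs this allows.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\lesssim$ and $\gtrsim$ hide absolute constants. For a distribution $P$ and a function $f$, $Pf$ is the mean of $f$ under $P$. We use Hoeffding's inequality \cite{Hoeffding} in this form: if $X_i$ are independent and centered, and $X_i$ lies in an interval of length $\ell_i$, then $\P(\sum_iX_i>x)\le\exp(-2x^2/\sum_i\ell_i^2)$ for $x>0$.

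\section{Problem background}

\subsection{Episodic and finite-horizon MDP}

The MDP has a state set $\cS$ of size $S$, an action set $\cA$ of size $A$, and horizon $H$. Every episode starts from a fixed state $s_1$. Taking action $a$ in state $s$ at step $h$ pays $r_h(s,a)\in[0,1]$ and leads to a state drawn from $P_h(\cdot\,|\,s,a)$. The agent knows neither $r$ nor $P$. A policy is a sequence of maps $\pi_h:\cS\to\cA$. In episode $k\in[K]$ the agent follows a policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$.

We generate the transitions in advance. Each triple $(h,s,a)$ has its own i.i.d.\ list of successors $s'_1,s'_2,\dots$ drawn from $P_h(\cdot\,|\,s,a)$, and its $t$-th visit reveals $s'_t$. Let $t_h^k\ge1$ count the visits to $(h,s_h^k,a_h^k)$ in episodes $1,\dots,k$. Grouping episodes by the pair visited, and using Cauchy--Schwarz for the first sum, gives
\begin{equation}\label{eq:count}
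\sum_{k\in[K]}(t_h^k)^{-1/2}\le2\sqrt{SAK},\qquad \sum_{k\in[K]}(t_h^k)^{-1}\le SA\log(eK).
\end{equation}

\subsection{Risk-sensitive RL}

The value of a policy is $V_h^\pi(s)=\frac1\beta\log\E_\pi[e^{\beta\sum_{i=h}^Hr_i(s_i,a_i)}\,|\,s_h=s]$. An optimal policy $\pi^*$ has values $V_h^*(s)=\max_aQ_h^*(s,a)$, where $V_{H+1}^*=0$ and $Q^*$ is given by the exponential Bellman equation
\begin{equation}\label{eq:bellman}
e^{\beta Q_h^*(s,a)}=\E_{s'\sim P_h(\cdot|s,a)}\,e^{\beta[r_h(s,a)+V^*_{h+1}(s')]}.
\end{equation}
Performance is measured by $\reg(K)=\sum_{k\in[K]}[V_1^*(s_1)-V_1^{\pi^k}(s_1)]$. We fix $\delta\in(0,1]$ and set
\[
L\coloneqq\frac{e^{|\beta|H}-1}{|\beta|},\qquad\iota\coloneqq\log(HSAK/\delta).
\]
The regret vanishes if $A=1$, so we assume $A\ge2$. Then $\iota\ge\log2$ and $e^{-\iota}\le\delta/2$.

\section{Analysis of risk-sensitive RL}

\subsection{Mechanism of existing analysis}

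For $\beta>0$, the analysis of RSVI2 in \cite{FYCW} imports a uniform concentration lemma from \cite{Fei20} and proves by backward induction that the estimates $V^k$ are optimistic. It then derives a recursion of the form
\[
e^{\beta V_h^k}-e^{\beta V_h^{\pi^k}}\le e^{\beta r_h}\big(e^{\beta V_{h+1}^k}-e^{\beta V_{h+1}^{\pi^k}}\big)+\text{bonus}+\text{noise}.
\]
Unrolling produces weights as large as $e^{\beta(h-1)}$, which must be balanced against both the bonus and the noise. For $\beta<0$ the inequalities reverse, and the passage back to regret takes a different form.

\subsection{Simplified approach via utility forecasts}\label{sec:forecast}

Define the normalized utility
\[
u(x)\coloneqq\frac{e^{\beta x}-1}{e^{\beta H}-1}.
\]
For either sign of $\beta$, it increases from $0$ to $1$ on $[0,H]$, and its smallest slope there is $1/L$. Let $D_h=\sum_{i<h}r_i(s_i,a_i)\in[0,h-1]$ be the reward collected before step $h$. Since $u(x)$ is affine in $e^{\beta x}$, the definition of the value says that $u(V_1^\pi(s_1))=\E_\pi u(D_{H+1})$.

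A \emph{value table} $V$ is any family of functions $V_h:\cS\to[0,H-h+1]$, $h\in[H+1]$. Its \emph{forecast} at step $h$ is $u(D_h+V_h(s_h))$. The expected one-step drop of the forecast is
\[
\drop^V_h(d,s,a)\coloneqq u(d+V_h(s))-\E_{s'\sim P_h(\cdot|s,a)}\,u\big(d+r_h(s,a)+V_{h+1}(s')\big).
\]
The forecast starts at $u(V_1(s_1))$ and ends at $u(D_{H+1})$. Therefore every policy $\pi$ satisfies
\begin{equation}\label{eq:tele}
u(V_1(s_1))-u(V_1^\pi(s_1))=\E_\pi\sum_{h\in[H]}\drop_h^V(D_h,s_h,a_h).
\end{equation}

\begin{lem}\label{lem:forecast}
For each $k$, let a value table $\bar V^k$ and functions $y_h^k:\cS\times\cA\to[0,1]$ be determined before episode $k$. Suppose that on an event $\cE$, for all $k,h,s$ and $d\in[0,h-1]$,
\[
\drop_h^{\bar V^k}(d,s,a)\ge0\ \text{ for every }a,\qquad
\drop_h^{\bar V^k}(d,s,a)\le y_h^k(s,a)\ \text{ for }a=\pi_h^k(s).
\]
Then with probability at least $\P(\cE)-\delta/2$,
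\[
\reg(K)\le2L\Big(\sum_{k,h}y_h^k(s_h^k,a_h^k)+H\min\{\iota,K\}\Big).
\]
\end{lem}

\begin{proof}
Let $Y_k=\sum_hy_h^k(s_h^k,a_h^k)\in[0,H]$, and let $\E_k$ condition on the history before episode $k$. On $\cE$, Equation \eqref{eq:tele} for $\pi^*$ and for $\pi^k$ gives
\[
u(V_1^*(s_1))\le u(\bar V_1^k(s_1))\le u(V_1^{\pi^k}(s_1))+\E_kY_k .
\]
Since $u'\ge1/L$, we get $\reg(K)\le L\sum_k\E_kY_k$.

The rest is the usual Chernoff argument, valid for any adapted $Y_k\in[0,H]$. From $e^{-x}\le1-x/2$ on $[0,1]$ we have $\E_ke^{-Y_k/H}\le e^{-\E_kY_k/(2H)}$. So $\exp\{\sum_k(\E_kY_k-2Y_k)/(2H)\}$ has mean at most one, and by Markov's inequality
\begin{equation}\label{eq:chernoff}
\sum_k\E_kY_k\le2\sum_kY_k+2H\iota\quad\text{with probability at least }1-e^{-\iota}.
\end{equation}
The left side is also at most $HK$, which gives the minimum.
\end{proof}

\section{Algorithms}

\subsection{Overview of algorithms}

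We restate the algorithms of \cite{FYCW}. Let $C_h=e^{\beta(H-h+1)}$, and let $\Pi_h\{G\}$ be $\min\{G,C_h\}$ if $\beta>0$ and $\max\{G,C_h\}$ if $\beta<0$. Both algorithms keep numbers $G_h(s,a)$, initially equal to $C_h$.\footnote{For $\beta<0$, the pseudocode of RSQ2 in \cite{FYCW} initializes $Q_h$ and $V_h$ at zero, whereas the proof there starts from $G_h=C_h$ for both signs. We follow the proof.} They set
\[
Q_h=\tfrac1\beta\log G_h,\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0 .
\]
A superscript $k$ marks the tables with which episode $k$ begins. The policy $\pi^k$ is greedy for $Q^k$, with any fixed rule for ties. Below, $c>0$ is a constant and $\epsilon_0\coloneqq\infty$.

\paragraph{RSVI2.}
Let $\epsilon_n=c\sqrt{S\iota/n}$. Before each episode, for $h=H,\dots,1$, every triple with $n\ge1$ past visits is updated by
\[
G_h(s,a)\leftarrow\Pi_h\Big\{\frac1n\sum_{t\in[n]}e^{\beta[r_h(s,a)+V_{h+1}(s'_t)]}+(C_h-1)\epsilon_n\Big\}.
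\]

\paragraph{RSQ2.}
Let $\epsilon_t=c\sqrt{H\iota/t}$ and $\alpha_t=\frac{H+1}{H+t}$. At its $t$-th visit, a triple is updated by
\[
G_h(s,a)\leftarrow\Pi_h\{(1-\alpha_t)G_h(s,a)+\alpha_tX_t\},\qquad X_t\coloneqq e^{\beta[r_h(s,a)+V_{h+1}(s'_t)]}+(C_h-1)\epsilon_t .
\]

For a sequence $x$, define its moving average by $\ema x_1=x_1$ and $\ema x_t=(1-\alpha_t)\ema x_{t-1}+\alpha_tx_t$. Lemma 5 of \cite{FYCW} identifies the RSQ2 iterate with $\Pi_h\{\ema X_t\}$. The two can differ, because RSQ2 feeds each truncated value into the next update. We write RSQ2$'$ for the algorithm that sets $G_h(s,a)\leftarrow\Pi_h\{\ema X_t\}$, and we treat both versions. In all three algorithms $G_h$ stays between $1$ and $C_h$, so $V^k$ is a value table.

\subsection{Doubly decaying bonus as a range}\label{sec:bonus}

Fix $d\in[0,h-1]$. The map $G\mapsto(e^{\beta d}G-1)/(e^{\beta H}-1)$ sends $e^{\beta x}$ to $u(d+x)$. It is affine, so it commutes with averaging. For either sign of $\beta$, it turns the bonus $(C_h-1)\epsilon$ into $\rho\epsilon$ and the truncation $\Pi_h$ into $\min\{\,\cdot\,,u(d)+\rho\}$, where
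\[
\rho\coloneqq u(d+H-h+1)-u(d)\in(0,1].
\]
The interval $[u(d),u(d)+\rho]$ contains every final utility that is still possible after collecting $d$ before step $h$. Thus the decaying multiplier of \cite{FYCW} becomes the length of this interval.

\section{Main results}

The following theorems hold for every $\beta\ne0$, $\delta\in(0,1]$ and $c\ge2$.

\begin{thm}\label{thm:vi}
For every $K$, with probability at least $1-\delta$, RSVI2 satisfies
\[
\reg(K)\le13c\,\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{H^4S^2AK\log(HSAK/\delta)}.
\]
\end{thm}

\begin{thm}\label{thm:q}
\textup{(a)} There is a threshold $K_0$, depending on the MDP and on $\beta,\delta,c$, such that for $K\ge K_0$ each of RSQ2 and RSQ2$'$ satisfies, with probability at least $1-\delta$,
\[
\reg(K)\le\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{H^3SAK\log(HSAK/\delta)}.
\]
\textup{(b)} For every $K$, with probability at least $1-\delta$, RSQ2$'$ satisfies
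\[
\reg(K)\le61c\,\frac{e^{|\beta|H}-1}{|\beta|H}\sqrt{H^5SAK\log(HSAK/\delta)}.
\]
\end{thm}

The proofs are in Appendices \ref{app:vi} and \ref{app:q}. Theorem \ref{thm:vi} implies \cite[Theorem 1]{FYCW} because $\iota\ge\log 2$. Theorem \ref{thm:q}(a) is the bound of \cite[Theorem 2]{FYCW}, and we derive it from an $O(\log^2K)$ bound for each fixed MDP. The original statement asks for $K$ to be sufficiently large without saying what the threshold depends on. The next result shows that no threshold depending only on $(H,S,A,\beta,\delta)$ can work, whatever universal constants are chosen.

\begin{prop}\label{prop:ex}
Fix any $c>0$ and $\delta\in(0,1]$.

\textup{(a)} Let $H$ be even, $S=1$, $A=2$ and $\beta=1/H$. For all large $K$ there is a deterministic MDP on which both RSQ2 and RSQ2$'$ have $\reg(K)\gtrsim c\,\frac LH\sqrt{H^5SAK\iota}$.

\textup{(b)} Let $H=3$, $S=A=2$ and $\beta=1$. For all large $K$ there is an MDP on which RSQ2 has $\reg(K)\ge c'K/\iota$ with probability at least $1/20$, where $c'>0$ depends only on $c$.
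\end{prop}

Part (a) shows that the power $H^5$ in Theorem \ref{thm:q}(b) is sharp. The smaller power in \cite[Appendix C]{FYCW} arises because a sum over $h$ is lost when the bonuses are added up. Part (b) shows that Theorem \ref{thm:q}(b) fails for RSQ2, so the two versions cannot be identified. The proposition is proved in Appendix \ref{app:ex} and is not used in the proofs of the theorems.

\begin{thebibliography}{99}\small

\bibitem{Bastani} O.~Bastani, Y.~J.~Ma, E.~Shen and W.~Xu. Regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2022.

\bibitem{BR} N.~B\"auerle and U.~Rieder. More risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem{Cai} Q.~Cai, Z.~Yang, C.~Jin and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.

\bibitem{EV} A.~Essakine and C.~Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.

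\bibitem{FX} Y.~Fei and R.~Xu. Cascaded gaps: Towards gap-dependent regret for risk-sensitive reinforcement learning. arXiv:2203.03110, 2022.

\bibitem{FYCW} Y.~Fei, Z.~Yang, Y.~Chen and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2021. Numbering refers to arXiv:2111.03947.

\bibitem{Fei20} Y.~Fei, Z.~Yang, Y.~Chen, Z.~Wang and Q.~Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. \emph{NeurIPS}, 2020.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{HL} X.~Hu and H.-F.~Leung. A tighter problem-dependent regret bound for risk-sensitive reinforcement learning. \emph{AISTATS}, 2023.

\bibitem{Jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I.~Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.

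\bibitem{LL} H.~Liang and Z.-Q.~Luo. Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. arXiv:2210.14051, 2022.

\bibitem{Osband} I.~Osband, B.~Van Roy, D.~Russo and Z.~Wen. Deep exploration via randomized value functions. arXiv:1703.07608, 2017.

\bibitem{Wang} K.~Wang, D.~Liang, N.~Kallus and W.~Sun. A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323, 2024.

\bibitem{Weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u and M.~J.~Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

\bibitem{YYD} K.~Yang, L.~F.~Yang and S.~S.~Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}

For a triple $(h,s,a)$, write $P=P_h(\cdot\,|\,s,a)$ and let $\hat P_n$ be the empirical distribution of its first $n$ successors. Let $\cE$ be the event that $\hat P_n(B)-P(B)\le\epsilon_n$ for all triples, all $n\in[K]$ and all $B\subseteq\cS$. By Hoeffding's inequality,
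\[
1-\P(\cE)\le HSAK\cdot2^S\cdot e^{-2c^2S\iota}\le\delta e^{\iota+S\iota-8S\iota}\le\delta/2 .
\]
On $\cE$, integrating over level sets and their complements gives $|\hat P_nf-Pf|\le(\max f-\min f)\,\epsilon_n$ for every $f:\cS\to\mathbb R$.

Fix an episode $k$, a triple with $n$ earlier visits, and $d\in[0,h-1]$. The function
\[
f(s')=u\big(d+r_h(s,a)+V_{h+1}^k(s')\big)
\]
takes values in $[u(d),u(d)+\rho]$. By Section \ref{sec:bonus}, the update for $n\ge1$ reads
\[
u(d+Q_h^k(s,a))=\min\{\hat P_nf+\rho\epsilon_n,\ u(d)+\rho\},
\]
and for $n=0$ the left side equals $u(d)+\rho$. Hence, on $\cE$,
\[
0\le u(d+Q_h^k(s,a))-Pf\le\min\{1,2\epsilon_n\}\eqqcolon y_h^k(s,a).
\]
We have $V_h^k(s)\ge Q_h^k(s,a)$, with equality for $a=\pi_h^k(s)$. So Lemma \ref{lem:forecast} applies with $\bar V^k=V^k$. Finally $\min\{1,2\epsilon_n\}\le3\epsilon_{n+1}$ for all $n\ge0$, and Equation \eqref{eq:count} gives, with probability at least $1-\delta$,
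\[
\reg(K)\le2L\big(3c\sqrt{S\iota}\cdot2H\sqrt{SAK}+H\sqrt{K\iota}\big)\le13cLH\sqrt{S^2AK\iota}.
\]
This is the claimed bound.\qed

\section{Proof of Theorem \ref{thm:q}}\label{app:q}

Let $d_h$ maximize $\beta d$ over $d\in[0,h-1]$, and put $u_h(x)=u(d_h+x)$. For $x\ge x'$ and $d\in[0,h-1]$,
\begin{equation}\label{eq:shift}
0\le u(d+x)-u(d+x')=e^{\beta(d-d_h)}[u_h(x)-u_h(x')]\le u_h(x)-u_h(x').
\end{equation}
By Equations \eqref{eq:bellman} and \eqref{eq:shift}, $\drop_h^{V^*}(d,s,a)$ lies between $0$ and the gap
\[
\Delta_h(s,a)\coloneqq u_h(V_h^*(s))-u_h(Q_h^*(s,a))\le 1.
\]
Define vectors $g_h,\phi_h,b_h\in\mathbb R^K$ by
\[
g_h^k=\Delta_h(s_h^k,a_h^k),\qquad\phi_h^k=u_h(V_h^k(s_h^k))-u_h(V_h^*(s_h^k)),\qquad b_h^k=\epsilon_{t_h^k},
\]
so that $\phi_{H+1}=0$. Lemma \ref{lem:forecast} with $\bar V^k=V^*$ and $y_h^k=\Delta_h$ gives, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:gaps}
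\reg(K)\le2L\Big(\sum_h\|g_h\|_1+H\min\{\iota,K\}\Big).
\end{equation}

For a given triple, let $z_t$ be the error $u_h(Q_h(s,a))-u_h(Q_h^*(s,a))$ after $t$ visits. Let $k_t$ be the episode of its $t$-th visit, and put $\varphi_t=\phi_{h+1}^{k_t}$. Lemma \ref{lem:error} below shows that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:error}
0\le z_t\le\ema{\varphi+2\epsilon}_t\qquad\text{for every triple and each of its visits }t\ge1 .
\end{equation}
We work on this event. Since also $0\le z_0\le1\le\epsilon_1$, we have $\phi_h\ge0$.

Because the policy is greedy, $g_h^k+\phi_h^k$ is the error $z_{t-1}$ of the visited triple, where $t=t_h^k$. Let $p\in\{1,2\}$ and $\lambda=1+1/H$. The entries of $g_h+\phi_h$ at first visits have $p$-norm at most $\|b_h\|_p$. The other entries have $p$-norm at most $\lambda\|\phi_{h+1}+2b_h\|_p$, by Equation \eqref{eq:error} and Fact \ref{fact:ema}(b) summed over $(s,a)$. Therefore
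\begin{equation}\label{eq:norm}
\|g_h+\phi_h\|_p\le\lambda\|\phi_{h+1}\|_p+5B_p,
\end{equation}
where $B_1=2c\sqrt{HSAK\iota}$ and $B_2=c\sqrt{HSA\iota\log(eK)}$ are the bounds on $\|b_h\|_p$ from Equation \eqref{eq:count}.

For $p=1$, the left side is $\|g_h\|_1+\|\phi_h\|_1$. Multiplying by $\lambda^{h-1}\in[1,3]$ and summing over $h$ gives
\begin{equation}\label{eq:l1}
\|\phi_1\|_1+\sum_h\|g_h\|_1\le15HB_1 .
\end{equation}
With Equation \eqref{eq:gaps}, this proves part (b).

For $p=2$, the left side of Equation \eqref{eq:norm} dominates both $\|\phi_h\|_2$ and $\|g_h\|_2$. Iterating gives $\|g_h\|_2\le15HB_2$. If all gaps vanish, there is no regret. Otherwise let $\Delta_{\min}$ be the smallest positive gap, so that $\|g_h\|_1\le\|g_h\|_2^2/\Delta_{\min}$. Equation \eqref{eq:gaps} becomes
\[
\reg(K)\lesssim c^2LH^4SA\,\iota\log(eK)/\Delta_{\min}.
\]
Since $\Delta_{\min}$ does not depend on $K$, this is below $L\sqrt{HSAK\iota}$ for all large $K$. This proves part (a).\qed

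\subsection{Auxiliary lemmas}

The following is a variant of \cite[Lemma 4.1]{Jin} that needs no formula for the weights.

\begin{fact}\label{fact:ema}
\textup{(a)} $\ema x_t$ is a convex combination of $x_1,\dots,x_t$ with weights at most $\alpha_t\le2H/t$.

\textup{(b)} If $x\ge0$ and $p\ge1$, then $\sum_{t\in[n]}\ema x_t^p\le(1+1/H)\sum_{t\in[n]}x_t^p$.
\end{fact}

\begin{proof}
Part (a) follows by induction from $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$. For part (b) with $p=1$, sum the identity
\[
H\ema x_t+t\ema x_t-(t-1)\ema x_{t-1}=(H+1)x_t
\]
over $t\in[n]$ and discard $n\ema x_n\ge0$. For $p>1$, first use Jensen's inequality $\ema x_t^p\le\ema{x^p}_t$.
\end{proof}

\begin{lem}\label{lem:error}
Equation \eqref{eq:error} holds with probability at least $1-\delta/2$, for RSQ2$'$ with any $K$ and for RSQ2 with $K$ sufficiently large.
\end{lem}

\begin{proof}
Fix a triple. Write $r=r_h(s,a)$, take $\rho$ from Section \ref{sec:bonus} with $d=d_h$, and set
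\begin{align*}
\xi_t&=u_h(r+V_{h+1}^*(s'_t))-u_h(Q_h^*(s,a)),\\
\psi_t&=u_h(r+V_{h+1}^{k_t}(s'_t))-u_h(r+V_{h+1}^*(s'_t)).
\end{align*}
With $x_t=\xi_t+\psi_t+\rho\epsilon_t$, Section \ref{sec:bonus} turns the two updates into
\[
z_t=\min\{z_0,\ema x_t\}\quad(\text{RSQ2}'),\qquad z_t=\min\{z_0,(1-\alpha_t)z_{t-1}+\alpha_tx_t\}\quad(\text{RSQ2}).
\]
In both cases $z_t\le\ema x_t$. The $\xi_t$ are i.i.d., lie in $[z_0-\rho,z_0]$, and are centered by Equation \eqref{eq:bellman}. Hoeffding's inequality and Fact \ref{fact:ema}(a) give
\begin{equation}\label{eq:tail}
\P(|\ema\xi_t|>\rho v)\le2e^{-tv^2/H}\qquad(v>0).
\end{equation}
So $|\ema\xi_t|\le\rho\epsilon_t$ for all triples and all $t\in[K]$, except with probability at most $2HSAKe^{-c^2\iota}\le\delta/4$.

We argue backward in $h$, assuming $V_{h+1}^k\ge V_{h+1}^*$ for all $k$, which is trivial for $h=H$. Equation \eqref{eq:shift} at step $h+1$, with $d=d_h+r$, gives $0\le\psi_t\le\varphi_t$. Since $\epsilon_t$ is decreasing, we have $\epsilon_t\le\ema\epsilon_t$, and therefore
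\[
0\le\ema x_t\le\ema{\varphi+2\epsilon}_t .
\]
This proves the upper bound for both versions. For RSQ2$'$ it also gives $z_t\ge0$, hence $V_h^k\ge V_h^*$, and the induction closes.

It remains to show $z_t\ge0$ for RSQ2. Let $t_0=\lfloor c^2H\iota\rfloor$. We additionally require, for all triples, that $|\ema\xi_t|\le z_0/2$ for all $t\ge t_0$. If $z_0=0$, this holds almost surely, as $\xi_t$ is centered and nonpositive. If $z_0>0$, Equation \eqref{eq:tail} bounds the failure probability by $\sum_{t\ge t_0}2e^{-tz_0^2/(4H)}$, which tends to zero as $K\to\infty$. So for large $K$ the requirement fails with probability at most $\delta/4$.

For $t\le t_0$ we have $\epsilon_t\ge1$, so $x_t\ge z_0$ and $z_t=z_0\ge0$. For $t\ge t_0$, put $\theta_t=\min\{\rho\epsilon_t,z_0/2\}$. This is nonincreasing and at least $|\ema\xi_t|$, so it suffices to show $z_t\ge\ema\xi_t+\theta_t$. The inequality holds whenever $z_t=z_0$, in particular at $t=t_0$. At any other $t>t_0$, induction gives
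\[
z_t\ge(1-\alpha_t)(\ema\xi_{t-1}+\theta_{t-1})+\alpha_t(\xi_t+\theta_t)\ge\ema\xi_t+\theta_t .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Both examples have $\beta>0$ and use the following monotonicity, which holds for either version by induction on $t$. If the targets $X_t$ of a triple are nonincreasing, then its estimate $G_h(s,a)$ after $t$ visits is nonincreasing in $t$ and at least $\min\{C_h,X_t\}$.

\paragraph{Part (a).}
Let $\kappa=H\epsilon_K$, and take $K$ large enough that $\kappa\le1\le\epsilon_1$. At every step, action 1 pays $\kappa$ and action 2 pays $0$. If action 2 is taken $n_h$ times at step $h$, then $\reg(K)=\kappa\sum_hn_h$. Here $\xi_t=0$, so Equations \eqref{eq:error} and \eqref{eq:l1} hold surely, for any $c>0$. In particular $\|\phi_1\|_1\lesssim K\kappa$. Write $W_h^k=e^{\beta V_h^k}$. Then some episode $k$ has
\[
W_1^k-1=(e-1)\phi_1^k+e^\kappa-1\lesssim\kappa .
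\]

By backward induction on $h$ and the monotonicity above, each $W_h^k$ is nonincreasing in $k$. The lower bound on the estimate of action 2 then gives
\[
W_h^k\ge\min\{C_h,\ W_{h+1}^k+(C_h-1)\epsilon_{n_h}\}.
\]
We have $C_h-W_{h+1}^k\ge C_h-C_{h+1}\ge1/H$ for all $h$, and $C_h-1\ge1/2$ for $h\le H/2$. Summing the nonnegative increments $W_h^k-W_{h+1}^k$ yields
\[
\sum_{h\le H/2}\min\{1/H,\ \epsilon_{n_h}/2\}\le W_1^k-1\lesssim H\epsilon_K .
\]
The right side tends to zero, so for large $K$ each minimum equals its second term. Hence at least $H/4$ steps have $\epsilon_{n_h}\lesssim\epsilon_K$, that is, $n_h\gtrsim K$. We conclude that $\reg(K)\gtrsim\kappa HK=c\sqrt{H^5K\iota}$, while $L/H=e-1$.

\paragraph{Part (b).}
Let $n=\lceil M\iota\rceil$ and $p=1/(5n)$, where $M$ is a large constant depending only on $c$. The states are $+$ and $-$. Step 1 pays nothing and moves to a uniformly random state. After that, state $-$ is absorbing and pays nothing. State $+$ pays $1$ at step 3, and at step 2 it offers two actions:
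\begin{itemize}
\item action 1 pays $1$, and moves to $-$ with probability $p$;
\item action 2 pays $1+\log(1-p)$, and stays at $+$.
\end{itemize}
Their values of $e^{Q_2^*}$ are $e^2(1-p)+ep$ and $e^2(1-p)$. So each episode with $\pi_2^k(+)=2$ has regret $\gtrsim p$. The estimate $V_3(+)$ always equals $1$, so $G_2(+,2)\ge e^2(1-p)$ at all times.

Let $T$ be the position of the first $-$ in the successor list of $(2,+,1)$. Consider two independent events. The first is that at least half of the first $n$ episodes move to $-$ at step 1, which has probability at least $1/2$. The second is $n<T\le2n$, which has probability at least $np(1-p)^{2n}\ge3/25$. Suppose that both occur.

In state $-$ at step 3, both actions have targets $1+(e-1)\epsilon_t$. Their estimates are therefore nonincreasing and at most $1+(e-1)\ema\epsilon_t$ after $t$ visits. By Fact \ref{fact:ema}(b),
\[
\ema\epsilon_t\le\frac1t\sum_{i\in[t]}\ema\epsilon_i\le4\epsilon_t .
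\]
Within the first $n$ episodes, one of these actions is chosen greedily after at least $n/4-1$ earlier visits. For $M$ large, it follows that $e^{V_3(-)}\le1.2$ after episode $n$.

If $(2,+,1)$ receives a $T$-th visit, this happens after episode $n$. Its target is then at most $1.2e+(e^2-1)\epsilon_n\le e^2/2$, again for $M$ large. The previous estimate was truncated to at most $e^2$, and $\alpha_T\ge1/(2n)$. So the new estimate satisfies
\[
G_2(+,1)\le e^2(1-\alpha_T/2)<e^2(1-p)\le G_2(+,2),
\]
and action 1 is never taken there again. Thus, with probability at least $3/50$, the triple $(2,+,1)$ is visited at most $2n$ times.

Apply Equation \eqref{eq:chernoff} to the indicator $Y_k$ of such a visit, noting that $\E_kY_k=1/2$ whenever $\pi_2^k(+)=1$. For large $K$, outside a further event of probability at most $e^{-\iota}\le1/100$, we have $\pi_2^k(+)=1$ in at most $8n+12\iota\le K/2$ episodes. Hence $\reg(K)\gtrsim pK$ with probability at least $1/20$.\qed

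\end{document}
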